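# Observable Lyapunov functions for FISTA under strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the linear convergence of FISTA can be certified by an autonomous Lyapunov function that is evaluated without knowing the solution. We allow an arbitrary function of what the last $n$ iterations reveal, and we find a sharp threshold at the square root of the condition number $\kappa$. For the standard constant inertia and $\kappa\ge36$, no such function exists if $n\le\sqrt\kappa-3$, however slow its rate. If $n\ge\sqrt\kappa$, an explicit quadratic form in the increments works, and $n\ge3\sqrt\kappa$ gives the rate $1-1/\sqrt\kappa$. When the optimal value is known, we determine the best rate up to absolute constants for every constant inertia and every $n\le\sqrt\kappa$. With bounded memory, no inertia certifies a rate of better order than that of forward-backward splitting.

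## 1 Introduction

In this paper, we study Lyapunov functions that can be evaluated while solving
$$\min_{x\in\mathcal H}F(x):=f(x)+h(x),\tag{1}$$
where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $h$ is $\rho$-strongly convex. We write $x^*$ for the solution, $F^*=F(x^*)$, and $\kappa=(L+\rho)/(\mu+\rho)$. Given $\alpha\in[0,1]$ and arbitrary $x_{-1},x_0\in\mathcal H$, FISTA [3, 16] with constant inertia iterates
$$(\forall k\in\mathbb N)\quad\begin{cases}y_k=x_k+\alpha(x_k-x_{k-1})\\ x_{k+1}=\operatorname{prox}_{h/L}\big(y_k-\tfrac1L\nabla f(y_k)\big).\end{cases}\tag{FISTA}$$

The choice $\alpha=0$ is forward-backward splitting (FBS). It iterates a strict contraction, so $\|x_k-x_{k-1}\|^2$ decreases by the factor $(1-1/\kappa)^2$ at every step, and a multiple of it bounds $F(x_k)-F^*$. The user can therefore watch FBS converge.

For $\alpha=\alpha^*:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, convergence is faster, but values and residuals oscillate. Briceño-Arias [5, Theorem 3.1] proves that
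$$\Phi_k=F(x_k)-F^*+\frac{\mu+\rho}2\|z_k-x^*\|^2,\qquad z_k=x_k+(\sqrt\kappa-1)(x_k-x_{k-1}),$$
satisfies $\Phi_{k+1}\le(1-1/\sqrt\kappa)\Phi_k$. In [5, Section 5], he recommends $\Phi$ as the quantity by which to assess FISTA. However, evaluating $\Phi$ requires the solution. We ask whether it has a substitute that does not.

The solution also enters the Lyapunov functions behind the sharper rates in [8, 20, 21] and those found by the automated searches in [18, 19]. It has been avoided in three ways. Geometric descent and quadratic averaging [6, 9] carry a certificate accumulated since the start of the run. Some finite-horizon analyses use the terminal iterate as a reference point [13]. Finally, adaptive methods compare values over windows whose length is a multiple of an estimate of $\sqrt\kappa$ [1, 4]. The closest to our setting is [4], where $F^*$ is known and the energy is shown to be halved over such a window. These works indicate that long windows suffice. To our knowledge, it has not been asked how long they must be.

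We call a Lyapunov function *observable with memory $n$* if it depends only on the last $n$ iterations. No structure or regularity is imposed on it. For $\alpha=\alpha^*$ and $\kappa\ge36$, we prove that the least memory $n^*$ for which one exists satisfies
$$\sqrt\kappa-3<n^*\le\lceil\sqrt\kappa\rceil .$$
Above the threshold, our Lyapunov function is explicit and uses no function values. It reaches the rate of [5] when $n\ge3\sqrt\kappa$. If $F^*$ is known and $n\le\sqrt\kappa$, we show that the best rate $r$ for any $\alpha\in[0,1]$ satisfies
$$1-r\asymp\frac1\kappa\min\Big\{1+(1-\alpha)n^2,\ \frac1{1-\alpha}\Big\}.$$

The construction uses a convexity inequality with a long lag, as do the Zames–Falb multipliers in [14], and it has the form of a Lyapunov–Krasovskii functional [10]. The impossibility results use planar circles and spirals. These are used in [11] to rule out acceleration of the heavy-ball method and in [17] to find the exact asymptotic rate of Nesterov's method, in both cases to build true trajectories. Our circle cannot be a trajectory, since FISTA converges. Instead, each short arc of it is a trajectory of a different problem, just as each flight of a Penrose staircase is a real staircase. A related classical fact is that a rotation can be cyclically monotone up to a finite order without being a gradient [2].

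After fixing notation in Section 2, we establish the threshold in Section 3. Section 4 treats a known optimal value and general inertia, and Section 5 works out an example.

## 2 Notation

The real Hilbert space $\mathcal H$ has dimension at least two, scalar product $\langle\cdot\mid\cdot\rangle$, and norm $\|\cdot\|$. We identify a plane of $\mathcal H$ with $\mathbb C$, where $\langle u\mid v\rangle=\operatorname{Re}(\bar uv)$ and $\mathrm i$ is the imaginary unit. The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathcal H)$. For $h\in\Gamma_0(\mathcal H)$, we have $p=\operatorname{prox}_hx$ if and only if $x-p\in\partial h(p)$.

Two functions have the same *germ* at a point if they agree on a neighborhood of it. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

## 3 Main results

**Problem 3.1.** Let $L>0$, $\mu\in[0,L[$, and $\rho\ge0$ satisfy $\mu+\rho>0$. Solve (1), where $f\colon\mathcal H\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $h\in\Gamma_0(\mathcal H)$ is $\rho$-strongly convex.

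**Definition 3.1.** Fix $L,\mu,\rho,\alpha$ and an integer $n\ge1$. For $k\ge n$, the *record* $R_k$ of a run of (FISTA) consists of

- the points $x_{k-n-1},\dots,x_k$;
- for $k-n<i\le k$, the germs of $f$ at $y_{i-1}$ and $x_i$, and the germ of $h$ at $x_i$.

A real-valued function $\Psi$ of the record is an *observable Lyapunov function with memory $n$ and rate $r\in\left]0,1\right[$* if, for every instance of Problem 3.1 and all $x_{-1},x_0\in\mathcal H$,
$$(\forall k\ge n)\qquad F(x_k)-F^*\le\Psi(R_k)\quad\text{and}\quad\Psi(R_{k+1})\le r\,\Psi(R_k).$$

The record contains all values, gradients, and subgradients computed in the last $n$ iterations. It does not contain $x^*$, $F^*$, or the counter $k$.

Moving $\rho\|\cdot\|^2/2$ from $h$ to $f$ and replacing $L$ by $L+\rho$ leaves the iterates unchanged [5, Section 4]. So does rescaling $F$. Both operations transform records bijectively, so from now on we assume
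$$L=1,\qquad\rho=0,\qquad\mu=\theta^2,\qquad\text{where }\theta=1/\sqrt\kappa .$$
We set $\beta=1-\theta$, $\ell=1-\theta^2$, $A=\ell\alpha^2$, and $B=\ell\alpha$. When $\alpha=\alpha^*$, we have $B=\beta^2$ and $A=\beta^3/(1+\theta)$. Along a run, we write
$$d_k=x_k-x_{k-1},\qquad H_k=F(x_k)-F^*+\tfrac12\|d_k\|^2,\qquad S_k=\sum_{i=k-n}^k\|d_i\|^2 .$$

The first estimate below is the usual forward-backward inequality [7, (4.37)], with a subgradient term retained.

**Proposition 3.1.** *Let $\alpha\in[0,1]$. Along every run, the following hold.*

1. *For every $i\ge1$ and $u\in\operatorname{dom}F$,*
$$\begin{aligned}&2(F(x_i)-F(u))+2\theta^2(F(x_i)-F^*)+\theta^2\|u-x_{i-1}\|^2\\&\qquad-2\langle u-x_{i-1}\mid d_i-Bd_{i-1}\rangle+\|d_i\|^2-A\|d_{i-1}\|^2\le0.\end{aligned}\tag{2}$$
2. *For every $k\ge1$,*
$$H_{k+1}+\theta^2(F(x_{k+1})-F^*)\le H_k-\tfrac{1-A}2\|d_k\|^2.\tag{3}$$
3. *For every $k\ge n$,*
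$$H_k\le\frac{30n^2+48\kappa\,(1+(1-B)n)^2}{n^3}\,S_k.\tag{4}$$

*Proof.* 1: Write $x=x_i$, $y=y_{i-1}$, $G=y-x$, and $v=\nabla f(x)-\nabla f(y)$. Then $G-\nabla f(y)\in\partial h(x)$. By [16, Theorem 2.1.5], the strong convexity of $f$, and the convexity of $h$,
$$\begin{aligned}f(x)&\le f(y)-\langle\nabla f(x)\mid G\rangle-\tfrac12\|v\|^2,\\ f(y)&\le f(u)+\langle\nabla f(y)\mid y-u\rangle-\tfrac{\theta^2}2\|y-u\|^2,\\ h(x)&\le h(u)+\langle G-\nabla f(y)\mid x-u\rangle.\end{aligned}$$
Adding these gives
$$2(F(x)-F(u))+\|G+v\|^2+\|x-u\|^2\le\ell\|y-u\|^2.$$
Since $G+v\in\partial F(x)$, strong convexity yields $\|G+v\|^2\ge2\theta^2(F(x)-F^*)$. Expanding the other two squares around $x_{i-1}$ gives (2).

2: Take $i=k+1$ and $u=x_k$ in (2).

3: Set $e_i=x_i-x^*$. Taking $u=x^*$ in (2) and using $F(x_i)-F^*\ge\theta^2\|e_i\|^2/2$, we obtain
$$H_i+\tfrac{\theta^2}2\big(\|e_{i-1}\|^2+\|e_i\|^2\big)\le2B\langle e_{i-1}\mid d_{i-1}\rangle-2\langle e_i\mid d_i\rangle+\tfrac32\|d_i\|^2+\|d_{i-1}\|^2 .$$
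Let $b_i=\min\{i-k+n,\,k+1-i\}$ for $k-n\le i\le k+1$. These weights vanish at both ends and satisfy $b_i\le n$, $|b_{i+1}-b_i|\le1$, and $\sum b_i^2\ge n^3/12$. Multiply the last inequality by $b_i^2$ and sum over $k-n<i\le k$. Since $H_i\ge H_k$ by (3),
$$\frac{n^3}{12}H_k\le\frac52n^2S_k+\sum_{i=k-n}^k\Big(2(Bb_{i+1}^2-b_i^2)\langle e_i\mid d_i\rangle-\frac{\theta^2}2(b_i^2+b_{i+1}^2)\|e_i\|^2\Big).$$
Maximizing over $e_i$ bounds the $i$th summand by
$$2\kappa\frac{(Bb_{i+1}^2-b_i^2)^2}{b_i^2+b_{i+1}^2}\|d_i\|^2\le4\kappa\big(\sqrt B\,b_{i+1}-b_i\big)^2\|d_i\|^2\le4\kappa(1+(1-B)n)^2\|d_i\|^2,$$
and (4) follows. ∎

Our candidate is the quadratic form
$$V_k=p\|x_k-x_{k-n-1}\|^2-2\langle x_k-x_{k-n-1}\mid d_{k-n}\rangle+\sum_{t=0}^nw_t\|d_{k-t}\|^2,\tag{5}$$
whose weights satisfy $w_{t+1}=rw_t+1-A$.

**Theorem 3.1.** *Let $\alpha=\alpha^*$. In each of the following cases, a positive multiple of (5) is an observable Lyapunov function with memory $n$ and rate $r=1-s/\sqrt\kappa$.*

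1. *$n\ge\sqrt\kappa$, and $s>0$ is small enough.*
2. *$\tau:=(n-1)/\sqrt\kappa>1$, and $s\in\left]0,1\right[$ solves $s=1-e^{-\tau s}$.*
3. *$\kappa\ge36$, $n\ge3\sqrt\kappa$, and $s=1$.*

*The parameters are $(p,w_0)=(\theta,\,1-r\beta/(1-s))$ in cases 1 and 2, and $(p,w_0)=(3\theta/4,\,1-3\beta^2)$ in case 3.*

*Proof.* Fix $k\ge n$ and set $j=k-n$, $U=x_{k+1}-x_j$, $a=d_{k+1}$, and $b=d_j$. Apply (2) with $(i,u)=(j+1,x_{k+1})$, and with $u=x_{i-1}$ for $j+2\le i\le k+1$. Drop the nonnegative terms $2\theta^2(F(x_i)-F^*)$ and add. The function values cancel, leaving
$$C:=\theta^2\|U\|^2-2\langle U\mid d_{j+1}-\beta^2b\rangle+\|a\|^2+(1-A)\sum_{i=j+1}^k\|d_i\|^2-A\|b\|^2\le0 .$$
Set $D=\theta^2-p(1-r)$, which is positive in all three cases, and $g=r-\beta^2-rp$. Using $x_k-x_{j-1}=U-a+b$ and the recursion for $(w_t)$, we get
$$\begin{aligned}V_{k+1}-rV_k-C={}&-D\|U\|^2+2\langle U\mid rp\,a+g\,b\rangle+2r(p-1)\langle a\mid b\rangle\\&+(w_0-1-rp)\|a\|^2+(A+2r-rp-rw_n)\|b\|^2 .\end{aligned}$$
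The first two terms on the right add up to at most $\|rp\,a+g\,b\|^2/D$. Since $pg+(p-1)D=-(\theta-p)^2$, the resulting cross term is
$$-2\xi\langle a\mid b\rangle\le3\xi\|a\|^2+\tfrac\xi3\|b\|^2,\qquad\text{where }\xi=r(\theta-p)^2/D .$$
In all three cases, $w_0=1+rp-r^2p^2/D-3\xi$, so the terms in $\|a\|^2$ cancel. Therefore
$$V_{k+1}\le rV_k-\varepsilon\|d_{k-n}\|^2,\qquad\varepsilon:=rw_n-A-2r+rp-\frac{g^2}D-\frac\xi3.\tag{6}$$

We claim that it suffices to check $\varepsilon>0$. The last inequality in the proof of [5, Theorem 3.1] reads, in our notation,
$$\Phi_{k+1}\le\beta\Phi_k-\tfrac{\theta A}2\|d_k\|^2 .$$
Hence $\sum_k\beta^{-k}\|d_k\|^2<+\infty$. Since $r\ge\beta$, it follows that $r^{-k}V_k\to0$. Iterating (6) now gives
$$V_k\ge\varepsilon\sum_{i\ge0}r^{-i-1}\|d_{k-n+i}\|^2\ge\varepsilon S_k .$$
Moreover, $n\theta\ge1$ and $1-B\le2\theta$, so (4) yields $H_k\le462\,S_k/n$. Thus $\Psi(R_k)=462\,V_k/(n\varepsilon)$ satisfies Definition 3.1, which proves the claim.

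1: For $p=\theta$, we have
$$\varepsilon=rw_n-A-r(1+\beta)-\beta^2(1-s).$$
This is continuous in $s$, and at $s=0$ it equals
$$(n+1)(1-A)-(1+\beta)^2\ge\frac{1+\theta-\beta^3}\theta-(1+\beta)^2=\theta>0 .$$

2: Set $M=(r-A)/(1-r)>0$. Solving the recursion for $(w_t)$ gives
$$rw_n-A=M-r^{n+1}(M+1-w_0).\tag{7}$$
Since $r^{n-1}\le e^{-\tau s}=1-s=(r-\beta)/\theta$, we obtain
$$\begin{aligned}\theta\varepsilon&\ge\theta\big(M(1-r^2(1-s))-\beta r^3-r(1+\beta)-\beta^2(1-s)\big)\\&=(r-A)\big(r^2+\theta(1+r)\big)-\theta\beta r^3-r+\beta^3\\&=(r-A)(1+r)(r-\beta)+\theta(A-\beta r^3).\end{aligned}$$
Now use $\beta^4<A<\beta^3$ and $\beta<r<1$. They give
$$(r-A)(1+r)\ge r(1-\beta^2)(1+r)\ge4\theta\beta r^2\quad\text{and}\quad A-\beta r^3\ge-3\beta r^2(r-\beta).$$
Hence $\varepsilon\ge\beta r^2(r-\beta)>0$.

3: Here $\theta\le1/6$, $r=\beta$, and $\varepsilon=\beta w_n-A-\beta^2-4\beta/3$. Formula (7) holds with $M=\beta(3-\theta)/(1+\theta)\le3\beta^2$. Since $\beta^n\le e^{-3}<1/20$,
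$$\varepsilon\ge\beta\Big(\frac{3-\theta}{1+\theta}-\frac3{10}\beta^2-\beta-\frac43\Big)\ge\frac\beta{1+\theta}\cdot\frac{11-61\theta}{30}>\frac1{60}.\qquad∎$$

**Remark 3.1.**

1. When $p=\theta$, the first two terms of (5) equal $\theta\|z_{k-n}-x_k\|^2-\|d_{k-n}\|^2/\theta$. Thus $\theta V_k/2$ contains the distance term of $\Phi_{k-n}$, with the current iterate in place of $x^*$.
2. In case 3 with $n=\lceil3\sqrt\kappa\rceil$, we have $|w_t|\le4$ and $\varepsilon>1/60$. Since also $\beta^2\|d_i\|^2=\theta^2\|z_i-x_i\|^2\le4\Phi_i$, there is an absolute constant $C_0$ such that
$$F(x_k)-F^*\le\Psi(R_k)\le C_0\,\Phi_{k-n}.$$

We turn to impossibility. The following observation shows that an observable Lyapunov function constrains every sequence that looks locally like a run.

**Proposition 3.2.** *Let $\alpha\in[0,1]$, let $(x_k)_{k\in\mathbb Z}$ be a sequence in $\mathcal H$, and set $y_k=x_k+\alpha(x_k-x_{k-1})$. For every $k\in\mathbb Z$, let $Q_k$ and $F_k$ be continuous functions such that*

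- *$Q_k-\theta^2\|\cdot\|^2/2$ is affine and $\nabla Q_k(x_k)=\ell(y_{k-1}-x_k)$;*
- *$F_k$ is $\theta^2$-strongly convex and has the same germ as $Q_i$ at $x_i$, for $k-n<i\le k+1$.*

*If there is an observable Lyapunov function with memory $n$ and rate $r$, then $F_k(x_k)-\min F_k=O(r^k)$ as $k\to+\infty$. If $\min F_k$ does not depend on $k$, this remains true for Lyapunov functions that also depend on the optimal value.*

*Proof.* Set $f=\theta^2\|\cdot\|^2/2$ and $h_k=F_k-f$. For $k-n<i\le k+1$, we have $\nabla h_k(x_i)=\ell y_{i-1}-x_i$, that is,
$$x_i=\operatorname{prox}_{h_k}(y_{i-1}-\nabla f(y_{i-1})).$$
Hence (FISTA), applied to $(f,h_k)$ from $(x_{k-n-1},x_{k-n})$, produces $x_{k-n+1},\dots,x_{k+1}$.

Let $\widehat R_k$ be the record of this run after $n$ steps. The germ of $h_k$ at $x_i$ is that of $Q_i-f$, which does not depend on $k$. Therefore the record of the same run after $n+1$ steps is $\widehat R_{k+1}$. We deduce
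$$F_k(x_k)-\min F_k\le\Psi(\widehat R_k)\le r^k\Psi(\widehat R_0).$$
If all these problems have the same optimal value, appending it to the records changes nothing. ∎

The function $F_k=\max\{Q_{k-n+1},\dots,Q_{k+1}\}$ is admissible in Proposition 3.2 whenever
$$Q_j(x_j)>Q_i(x_j)\qquad\text{for }0<|i-j|\le n.\tag{8}$$

**Theorem 3.2.** *Let $\alpha=\alpha^*$, $\kappa\ge36$, and $n\le\sqrt\kappa-3$. Then there is no observable Lyapunov function with memory $n$, for any rate $r<1$.*

*Proof.* A Lyapunov function with memory $n$ is also one with memory $n+1$, so we may assume $N:=n+1\ge4$. Let $\chi$ be the root of $\tan\chi=2\chi$ in $]0,\pi/2[$. Since $1.12<\chi<1.18$, we have $\chi^2<1.4$ and $\cos^2\chi=1/(1+4\chi^2)<1/6$. Set
$$t=\chi/N,\qquad\zeta=e^{2\mathrm it},\qquad x_k=\zeta^k,\qquad v_k=\ell y_{k-1}-x_k=-(1-\beta/\zeta)^2\zeta^k .$$
For a constant $c$ to be chosen, define
$$Q_k(x)=-ck+\langle v_k\mid x-x_k\rangle+\tfrac{\theta^2}2\|x\|^2 .$$
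The points travel around a circle forever, while their values drop by $c$ at each step.

Let $m_i=-\langle v_0\mid x_i-x_{i-1}\rangle$. By rotation invariance, (8) is equivalent to
$$\frac1j\sum_{i=1-j}^0m_i<c<\frac1j\sum_{i=1}^jm_i\qquad(1\le j\le n).\tag{9}$$
To compute $m_i$, set $\Lambda=2\sqrt\kappa-1$ and write $\cos t-\mathrm i\Lambda\sin t=\varrho\, e^{-\mathrm i\varphi}$ with $\varrho>0$ and $\varphi\in\left]0,\pi/2\right[$. Then $1-\beta\zeta=\theta\varrho\,e^{\mathrm i(t-\varphi)}$, and hence
$$m_i=\theta^2\varrho^2\big(\cos(2\varphi-2(i+1)t)-\cos(2\varphi-2it)\big)=2\theta^2\varrho^2\sin t\,\sin\eta_i,$$
where $\eta_i=2\varphi-(2i+1)t$. Telescoping, and using $\varrho\cos\varphi=\cos t$, $\varrho\sin\varphi=\Lambda\sin t$, and $\sin\chi=2\chi\cos\chi$, we find
$$\begin{aligned}\sum_{i=0}^nm_i&=2\theta^2\varrho^2\big(\sin^2\varphi-\sin^2(\varphi-\chi)\big)=2\theta^2\sin^2t\,\big(\Lambda^2-(\Lambda-2\chi\cot t)^2\cos^2\chi\big),\\ m_0&=2\theta^2\sin^2t\,\big(2\Lambda-1+(\Lambda-1)^2\sin^2t\big).\end{aligned}$$
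Thus $\sum_{i=1}^n(m_i-m_0)=-2\theta^2X\sin^2t$, where
$$X=(\Lambda-2\chi\cot t)^2\cos^2\chi+N\big(2\Lambda-1+(\Lambda-1)^2\sin^2t\big)-\Lambda^2 .$$

We show that $X<0$. The hypothesis on $n$ says that $\Lambda=2N+\delta$ with $\delta\ge3$. From $1-t^2/2\le t\cot t\le1$, we get
$$0\le\Lambda-2\chi\cot t\le\delta+\chi^2/N\le\delta+0.35 .$$
Together with $\sin^2t\le1.4/N^2$, this yields
$$X\le\frac{(\delta+0.35)^2}6-(2\delta-4.6)N-\delta^2+5.6(\delta-1)+\frac{1.4(\delta-1)^2}N .$$
The right-hand side decreases in $N$. At $N=4$ it is at most $13.18-2.98\,\delta-0.48\,\delta^2$, which is negative for $\delta\ge3$. Therefore
$$\sum_{i=1}^n(m_i-m_0)>0.\tag{10}$$

We now deduce (9). Since $\tan\varphi=\Lambda\tan t>2\chi=\tan\chi$, we have $\varphi>\chi$. Hence $\eta_i\in\left]0,\pi\right[$ for $0\le i\le n$, and the sequence $(m_i-m_0)_{0\le i\le n}$ is concave and starts at $0$. If one of its terms with $i\ge1$ is nonpositive, so are all later ones. Thus (10) implies
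$$\sum_{i=1}^j(m_i-m_0)>0\qquad(1\le j\le n).$$
In particular $m_1>m_0$, which forces $\eta_0>\pi/2$. For $1-n\le i<0$, we have $\eta_0<\eta_i<\pi+2\chi<2\pi$, so $m_i<m_0$. Consequently (9) holds for any $c$ slightly larger than $m_0$.

Proposition 3.2 now applies to $F_k=\max\{Q_{k-n+1},\dots,Q_{k+1}\}$. These functions differ only by rotations and additive constants, so $F_k(x_k)-\min F_k$ does not depend on $k$. It is positive, because
$$\nabla F_k(x_k)=-\ell(1-1/\zeta)(1-\alpha/\zeta)\zeta^k\ne0 .$$
Hence it is not $O(r^k)$ for any $r<1$. ∎

Combining Theorems 3.1 and 3.2 gives the threshold.

**Corollary 3.1.** *For $\alpha=\alpha^*$ and $\kappa\ge36$, the least memory $n^*$ of an observable Lyapunov function satisfies $\sqrt\kappa-3<n^*\le\lceil\sqrt\kappa\rceil$.*

**Remark 3.2.**

1. The obstruction is not specific to linear rates. Since $\|d_k\|$ is constant on the circle, the proof also excludes every $\Psi\ge0$ satisfying $\Psi(R_{k+1})\le\Psi(R_k)-\vartheta(\|d_k\|)$ with $\vartheta>0$ on $]0,+\infty[$.
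2. Nor is it due to nonsmoothness. Let $\widetilde h_k$ be the Moreau envelope of $h_k$ with parameter $1$. The smooth instance $(f+\ell^{-1}\widetilde h_k(\ell\,\cdot),\,0)$ has the same iteration map $\operatorname{prox}_{h_k}(\ell\,\cdot)$, and its germ at $y_{i-1}$ is determined by $Q_i$. So Theorem 3.2 also holds for Nesterov's method on smooth problems, when the germs are recorded at the points $y_{i-1}$.
3. Memory here is a time horizon, not an amount of storage. The recursive certificates of [6, 9] are cheap to store, but they summarize the whole run and fall outside Definition 3.1.
4. We do not claim that the rates in Theorem 3.1 are the best possible for a given $n$.

## 4 Known optimal value and arbitrary inertia

The circle of Theorem 3.2 descends forever, which it cannot do when $F^*$ is known. It is natural to ask whether this knowledge, or another inertia, allows a short memory. Let $\Delta_n(\alpha)$ be the supremum of $1-r$ over the functions $\Psi$ of Definition 3.1, now allowed to depend also on $F^*$.

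**Theorem 4.1.** *Let $\alpha\in[0,1]$, set $\sigma=1-\alpha$, and let $1\le n\le\sqrt\kappa$. Then, with the convention $1/0=+\infty$,*
$$\Delta_n(\alpha)\asymp\frac1\kappa\min\Big\{1+\sigma n^2,\ \frac1\sigma\Big\}.$$

*Proof.* We first construct Lyapunov functions. Since $A\le1/(1+\theta^2)$, (3) shows that $H_k+\theta^2(F(x_k)-F^*)$ contracts by the factor $1/(1+\theta^2)$. Hence $\Delta_n(\alpha)\ge\theta^2/2$. (Rates of this order for untuned inertia are known; see [12, 15].)

Suppose that $0<\sigma n\le1$ and set
$$W_k=H_k+\frac\sigma2\sum_{t=1}^n\Big(1-\frac t{n+1}\Big)\|d_{k-t}\|^2 .$$
Since $1-A\ge\sigma$, (3) gives $W_{k+1}\le W_k-\sigma S_k/(2n+2)$. Since $(1-B)n\le(\theta^2+\sigma)n\le2$, (4) gives $W_k\le463\,\kappa S_k/n^3$. Therefore $\Delta_n(\alpha)\ge\sigma n^2/(1852\,\kappa)$. If $\sigma n>1$, apply this with the smaller memory $n'=\lfloor1/\sigma\rfloor$, which satisfies $\sigma n'^2\ge1/(4\sigma)$. This proves the lower estimate.

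For the upper estimate, let $r$ be an admissible rate. On the instance $f=\theta^2\|\cdot\|^2/2$, $h=0$, the sequence $x_k=\zeta^k$ is a run whenever $\zeta\ne0$ is a root of
$$P(\zeta)=\theta^2\zeta^2+\ell(\zeta-1)(\zeta-\alpha).$$
Hence $r\ge|\zeta|^2$ for both roots. Their product is $\ell\alpha$, so
$$1-r\le\theta^2+\sigma.\tag{11}$$
If $\sigma^2\ge8\theta^2$, then $P(1-4\theta^2/\sigma)\le0<P(1)$, so $1-r\le8\theta^2/\sigma$. Using (11) in the opposite case, we always have
$$1-r\le9\theta^2/\sigma.\tag{12}$$

It remains to prove that $1-r=O(\theta^2(1+\sigma n^2))$. Let $\eta>0$ be a small absolute constant. If $\theta>\eta^2/n$, this bound follows from (11), and if $\sigma>\eta^2/n$, it follows from (12). We may therefore assume
$$\max\{\theta,\sigma\}\le\eta\omega,\qquad\text{where }\omega=\eta/n .$$
Below, $o(1)$ denotes real or complex quantities that tend to $0$ with $\eta$, uniformly in all other parameters. Set
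$$\nu=\frac{4\theta^2(\sigma+\omega^2)}{\omega^2},\qquad\lambda=\nu+\mathrm i\omega,\qquad\zeta=e^{-\nu+\mathrm i\omega},\qquad x_k=\frac{\zeta^{k+1}}{\zeta-1}.$$
Then $d_k=\zeta^k$, and $g_k:=\ell(y_{k-1}-x_k)=\ell(\alpha/\zeta-1)\zeta^k$. Moreover,
$$-\langle g_0\mid d_i\rangle=e^{-2\nu i}\psi(i),\qquad\text{where }\psi(u)=\operatorname{Re}(\Gamma e^{\lambda u})\text{ and }\Gamma=\ell(1-\alpha e^\lambda).$$
Since $\nu\le4\eta^2(\sigma+\omega^2)$, we have $\lambda=\mathrm i\omega(1+o(1))$ and $\Gamma=-\mathrm i\omega(1+o(1))$. Hence $\psi'(u)=\omega^2(1+o(1))$ for $|u|\le n$. Also,
$$\psi(\tfrac12)=\ell e^{\nu/2}\big(\cos\tfrac\omega2-\alpha e^\nu\cos\tfrac{3\omega}2\big)=(\sigma+\omega^2)(1+o(1)).$$
Define
$$E=\frac{\psi(1/2)}{e^{2\nu}-1}=\frac{\omega^2}{8\theta^2}(1+o(1)),\qquad Q_k(x)=Ee^{-2\nu k}+\langle g_k\mid x-x_k\rangle+\frac{\theta^2}2\|x-x_k\|^2 .$$
For $1\le j\le n$,
$$Q_j(x_j)-Q_0(x_j)=\sum_{i=1}^je^{-2\nu i}\big(\psi(i)-\psi(\tfrac12)\big)-\frac{\theta^2}2\|x_j-x_0\|^2=\frac{\omega^2j^2}2(1+o(1)).$$
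For $-n\le j\le-1$, the sum is replaced by $\sum_{i=j+1}^0e^{-2\nu i}(\psi(\frac12)-\psi(i))$, and the same estimate holds. Since $Q_{k+1}(\zeta x)=e^{-2\nu}Q_k(x)$ on the plane, (8) holds for small $\eta$.

Finally, we give every window the optimal value $0$. Set $\bar x_k=x_k-g_k/(4\theta^2)$. For $0\le i\le n$, we have $g_i=g_0(1+o(1))$, $\|g_0\|=\omega(1+o(1))$, and $\|x_i-x_0\|\le n\le\eta^3\omega/\theta^2$. Therefore, for small $\eta$,
$$\begin{aligned}Q_i(\bar x_0)&=\frac{\omega^2}{\theta^2}\Big(\frac18-\frac14+\frac1{32}+o(1)\Big)<0,\\ \frac{\theta^2}2\|x_i-\bar x_0\|^2&=\frac{\omega^2}{\theta^2}\Big(\frac1{32}+o(1)\Big)<Q_i(x_i).\end{aligned}$$
By the same scaling, each function
$$F_k=\max\Big\{Q_{k-n+1},\dots,Q_{k+1},\ \tfrac{\theta^2}2\|\cdot-\bar x_{k-n+1}\|^2\Big\}$$
has minimum $0$ and is admissible in Proposition 3.2. Thus $Ee^{-2\nu k}=O(r^k)$, and
$$1-r\le2\nu=8\theta^2(1+\sigma n^2/\eta^2).\qquad∎$$

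**Corollary 4.1.** *For $1\le n\le\sqrt\kappa$,*
$$\Delta_n(\alpha^*)\asymp\frac1\kappa+\frac{n^2}{\kappa^{3/2}}\qquad\text{and}\qquad\sup_{\alpha\in[0,1]}\Delta_n(\alpha)\asymp\Delta_n\Big(1-\frac1n\Big)\asymp\frac n\kappa .$$

*Proof.* For $\alpha=\alpha^*$, we have $\theta\le\sigma\le2\theta$, so $1+\sigma n^2\le5/\sigma$. For general $\sigma$, the minimum in Theorem 4.1 is at most $n+1$, and it equals $n$ at $\sigma=1/n$. ∎

**Remark 4.1.** The comparison of FISTA with FBS in [5] changes once the Lyapunov function must be observable. Even with $F^*$ known, the inertia $\alpha^*$ certifies only the order $1/\kappa$ of FBS as long as $n=O(\kappa^{1/4})$. For every constant inertia, certifying the order $1/\sqrt\kappa$ requires a memory of order $\sqrt\kappa$.

## 5 An academic example

Take $\kappa=36$, so that $\alpha^*=5/7$, and $n=3$. The circle of Theorem 3.2 advances by $2t\approx0.583$ radians per step, and $\varphi\approx1.276$. In units of $2\theta^2\varrho^2\sin t$, the quantities in (9) are approximately as follows.

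| $j$ | 1 | 2 | 3 |
|---|---|---|---|
| $\frac1j\sum_{i=1-j}^0m_i$ | 0.771 | 0.532 | 0.261 |
| $\frac1j\sum_{i=1}^jm_i$ | 0.994 | 0.942 | 0.792 |

The value $c=0.78$, in the same units, separates the two rows. Any four consecutive steps around the circle are therefore exact FISTA steps on a problem with condition number $36$, and memory $3$ certifies nothing. By Theorem 3.1, memory $6$ certifies linear convergence, and memory $18$ certifies the rate $5/6$ of [5].

For $\kappa=10^4$, memory $97$ certifies nothing, memory $100$ certifies linear convergence, and memory $300$ certifies the rate $0.99$.

## References

[1] J.-F. Aujol, L. Calatroni, C. Dossal, H. Labarrière, and A. Rondepierre. Parameter-free FISTA by adaptive restart and backtracking. *SIAM J. Optim.*, 34, 2024.

[2] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Anal.*, 66, 2007.

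[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

[4] E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi, and L. Zanni. Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees. arXiv:2612.34960, 2026.

[5] L. M. Briceño-Arias. Lyapunov analysis for FISTA under strong convexity. arXiv:2506.11785, 2025.

[6] S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

[7] A. Chambolle and T. Pock. An introduction to continuous optimization for imaging. *Acta Numer.*, 25, 2016.

[8] P. Dobson, J. M. Sanz-Serna, and K. C. Zygalakis. On the connections between optimization algorithms, Lyapunov functions, and differential equations: theory and insights. arXiv:2305.08658, 2023.

[9] D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.*, 28, 2018.

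[10] E. Fridman. *Introduction to Time-Delay Systems*. Birkhäuser, 2014.

[11] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[12] C. Bao, L. Chen, and J. Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080, 2023.

[13] J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

[14] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

[15] H. Li and X. Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205, 2026.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

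[18] A. Taylor, B. Van Scoy, and L. Lessard. Lyapunov functions for first-order methods: tight automated convergence guarantees. *ICML*, 2018.

[19] M. Upadhyaya, S. Banert, A. B. Taylor, and P. Giselsson. Automated tight Lyapunov analysis for first-order methods. *Math. Program.*, 209, 2025.

[20] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

[21] K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv:2509.09295, 2025.
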